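# MATCH AND THE SECOND-ORDER PERCEPTRON HAVE NO CYCLING THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Perceptron trained repeatedly on a finite corpus exceeds the hinge loss of any fixed weight vector by at most a constant. We show that second-order learners with full covariance matrices lose this property. For every parameter of the MATCH algorithm of Crammer and Lee, we construct six one-frame utterances with two features on which training in a fixed order gives excess loss $\Omega(\sqrt m)$ at infinitely many rounds $m$. We also prove a matching $O(\sqrt m)$ bound for training in epochs with zero-one loss, on every finite corpus whose classes overlap. In this setting the logarithm in their $O(\sqrt{m\log m})$ guarantee can be removed, and the rate can be improved no further. For the second-order Perceptron, four utterances come within an arbitrarily slowly growing factor of the same lower bound.

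## 1. INTRODUCTION

Online algorithms are usually analyzed on arbitrary sequences, but used by passing many times over one corpus. Crammer and Lee [1] train phoneme recognizers in this way, with three updates derived from Gaussian herding [2]. For one of them, MATCH, they bound the cumulative loss after $m$ rounds by a multiple of the hinge loss of any fixed weight vector, plus $O(\sqrt{m\log m})$. Terms of the same order appear in the bounds for the second-order Perceptron [3] and AROW [4], and in their later refinements [5].

On a fixed corpus one might expect this term to be bounded. The cycling theorem of Minsky and Papert [6] and Block and Levin [7] says that the weights of the ordinary Perceptron stay bounded on any finite training set, and so its excess loss is bounded too. Amaldi and Hauser [8] developed such boundedness theorems for the relaxation method. Gelfand et al. [9] used the theorem to show that the feature averages of the predictions match those of the data at rate $1/m$. Statistics of this kind matter in speech: the number of phone segments, which [1] uses to compare recognizers, is an affine function of the transition features. We know of no earlier result on whether the theorem extends to second-order updates.

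We show that it does not, even when every epoch uses the same order. General minimax lower bounds cannot give this result, because the Perceptron has bounded excess loss on the same input. We also prove a matching upper bound on overlapping corpora. Table 1 summarizes the results.

| Learner | Earlier upper bound | New upper bound | New lower bound, for infinitely many $m$ |
|---|---|---|---|
| Perceptron | $O(1)$ [7] | – | – |
| Second-order Perceptron | $O(\sqrt{m\log m})$ [3] | $O(\sqrt m)$ | $\sqrt m/\omega(m)$, for any given $\omega\to\infty$ |
| MATCH | $O(\sqrt{m\log m})$, with a factor above 1 on the hinge loss [1] | $O(\sqrt m)$ | $\Omega(\sqrt m)$ |

**Table 1.** Worst-case excess zero-one loss when training in epochs on a fixed overlapping corpus. The second-order learners use full matrices. Constants may depend on the corpus, the comparison vector and the parameters.

## 2. METHODS

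### 2.1. Problem Setting

A corpus is a list of $n$ utterances, each with a correct phoneme sequence and finitely many candidate sequences. An *epoch* presents each entry of the list once. On round $i$ the learner receives an utterance $\vec a_i$, predicts $\hat{\vec p}_i$, and suffers a loss $\ell_i=\ell(\vec p_i,\hat{\vec p}_i)$. We assume that the loss is zero for the correct sequence and positive otherwise. For a feature map $\phi$, put
$$\delta_i=\phi(\vec a_i,\vec p_i)-\phi(\vec a_i,\hat{\vec p}_i),\qquad \mathcal L(u,\delta_i)=\max\{0,\ell_i-u\cdot\delta_i\},$$
as in [1]. The *excess loss* against $u$ and the *drift* are
$$\mathcal E_m(u)=\sum_{i\le m}\bigl(\ell_i-\mathcal L(u,\delta_i)\bigr),\qquad \theta_m=\sum_{i\le m}\ell_i\delta_i .$$
For zero-one loss, $\theta_m$ is the difference between the true and predicted feature totals, and
$$\mathcal E_m(u)\le u\cdot\theta_m,\quad\text{with equality if } u\cdot\delta_i\le1\text{ for all } i. \tag{1}$$

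### 2.2. Model

The learner predicts a sequence maximizing $w_i\cdot\phi(\vec a_i,\vec p)$. Let $X$ be the finite set of all differences between the correct and a candidate feature vector of an utterance. The margin $\sigma_i=w_i\cdot\delta_i$ is the minimum of $w_i\cdot x$ over the differences $x$ of the current utterance. In particular $\sigma_i\le0$.

The cycling theorem [7] states that if $v_0=0$ and $v_i=v_{i-1}+x_i$, with $x_i\in X$ and $v_{i-1}\cdot x_i\le0$, then $\|v_i\|$ is bounded by a constant depending only on $X$. Under zero-one loss the Perceptron has $w_{i+1}=\theta_i$, so its drift is bounded.

We say that the corpus *overlaps* if every $w$ with $w\cdot x\ge0$ for all $x\in X$ is orthogonal to $X$. This is the usual condition for a logistic model to have a maximum likelihood estimate [10]. By compactness it gives a constant $c>0$ such that
$$\min_{x\in X}w\cdot x\le-c\|w\|\qquad\text{for all } w\in\operatorname{span}X. \tag{2}$$

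### 2.3. Learning

We consider a rule with parameters $r>0$ and $\kappa\ge0$. It starts from $H_1=rI$ and $\psi_1=0$, predicts with $w_i=H_i^{-1}\psi_i$, and after a mistake sets
$$H_{i+1}=H_i+g_i\delta_i\delta_i^\top,\qquad \psi_{i+1}=\psi_i+g_i\ell_i\delta_i, \tag{3}$$
where $g_i=1+\kappa\chi_i$ and $\chi_i=\delta_i^\top H_i^{-1}\delta_i$. The weights therefore change by
$$w_{i+1}-w_i=g_i(\ell_i-\sigma_i)H_{i+1}^{-1}\delta_i. \tag{4}$$

**MATCH:** Take $r=1/(2C)$ and $\kappa=1/4$. With $\Sigma_i^{-1}=2CH_i$, the rule becomes equations (7), (9) and (11) of [1]. We study this full-matrix form. The experiments in [1] keep only the diagonal of $\Sigma_i$.

**Second-order Perceptron:** Take $\kappa=0$, with two classes and zero-one loss. This is AROW updated only on mistakes. It makes the same predictions as the algorithm of [3], because adding the current input to $H_i$ multiplies its score by a positive number.

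## 3. ANALYSIS

In this section $K$ and $c$ denote positive constants that depend only on the corpus, $r$ and $\kappa$, and may change from line to line.

For an update on round $i$, let $\nu_i$ count the updates so far with the same pair $(\delta_i,\ell_i)$, including the current one. For epoch $e$, let $a_e$ be the sum of $1/\nu_i$ over its updates. Let $b_e$ and $\Phi_e$ be the values of $\|w\|$ and $\psi^\top H^{-1}\psi$ at its start.

**Lemma 1** *On an overlapping corpus, $b_e\le K$ and $\chi_i\le K/\nu_i$. Moreover:*

*(a) $\Phi_{e+1}-\Phi_e\le Ka_e-cb_e$.*

*(b) $\Phi_f-\Phi_e\le K(f-e)b_f$ whenever $e<f$.*

*(c) For every $t>0$, at most $K/t$ epochs have $a_e>t$.*

**Proof.** We use a theorem of Stewart [11] and Todd [12]: if $Z$ has full column rank, then $(Z^\top WZ)^{-1}Z^\top W$ is bounded over all positive diagonal matrices $W$.

Take as rows of $Z$ the unit vectors, with weight $r$, and one vector $\delta$ for each pair $(\delta,\ell)$ used so far, weighted by the sum of its $g_i$. Then $Z^\top WZ=H$, and only finitely many matrices $Z$ arise. Since $1\le g_i\le K$, we get $\|w_i\|\le K$ and $\|H_{i+1}^{-1}\delta_i\|\le K/\nu_i$. Hence $\chi_i=(1+g_i\chi_i)\delta_i^\top H_{i+1}^{-1}\delta_i\le K/\nu_i$. By (4), $w$ moves by at most $Ka_e$ during epoch $e$.

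By the Sherman–Morrison formula, an update changes $\psi^\top H^{-1}\psi$ by
$$\frac{g_i^2\ell_i^2\chi_i+2g_i\ell_i\sigma_i-g_i\sigma_i^2}{1+g_i\chi_i}\le\frac K{\nu_i}+c\sigma_i .$$
The weights lie in $\operatorname{span}X$, so by (2) some $x\in X$ has $w\cdot x\le-cb_e$ at the start of the epoch. When its utterance is presented, $\sigma_i\le-cb_e+Ka_e$. All other margins are nonpositive, and summing gives (a).

For (b), note that $\psi^\top H^{-1}\psi=\max_v(2v\cdot\psi-v^\top Hv)$. Substitute the maximizer for epoch $f$ into the expression for epoch $e$. Since $H$ only grows, $\Phi_f-\Phi_e$ is at most $2b_f$ times the norm of the change in $\psi$.

For (c), an epoch with $a_e>t$ contains an update with $\nu_i<n/t$, and there are at most $K/t$ such updates. ∎

Summing (a) directly would cost a logarithm. To avoid this, we use (b) to skip the epochs in which $\|w\|$ exceeds a threshold, and then integrate over the threshold.

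**Theorem 2** *Run (3) in epochs on an overlapping corpus, with any order in each epoch. Then $\|\theta_m\|\le K\sqrt m$ for all $m$. For zero-one loss, $\mathcal E_m(u)\le K\|u\|\sqrt m$ for all $u$.*

**Proof.** Fix an epoch $E$ and put $\lambda=E^{-1/2}$. Let $e_0\le E$ be the last epoch with $b_{e_0}\le\lambda$, which exists because $b_1=0$. Since $\|H\|\le KE$, at the start of $e_0$ we have $\Phi_{e_0}\le K$ and $\|\psi\|\le K\sqrt E$. We show that $k=E-e_0$ satisfies $k\lambda\le K$, and may assume $k\lambda\ge1$.

For $\Lambda\ge\lambda$ define
$$S(\Lambda)=\sum_{e_0<e\le E}\min\{b_e,\Lambda\},\qquad \mu(\Lambda)=\#\{e_0<e\le E: b_e>\Lambda\}.$$
List the epochs in $[e_0,E]$ with $b_e\le\Lambda$ as $e_0<e_1<\dots<e_J$. For $j<J$,
$$\Phi_{e_{j+1}}-\Phi_{e_j}+cb_{e_j}\le K\min\{a_{e_j},\Lambda\}+K\Lambda(e_{j+1}-e_j-1).$$
For adjacent epochs this follows from (a) and (b) together. Otherwise it follows from (b) alone. By (c),
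$$\sum_{j<J}\min\{a_{e_j},\Lambda\}\le\int_0^\Lambda\min\{k,K/t\}\,dt\le1+K\ln(k\Lambda).$$
Sum over $j$, using $\Phi_{e_J}\ge0$ and $b_{e_J}\le K$. For a constant $K_0$ we obtain
$$S(\Lambda)\le K_0\bigl(1+\ln(k\Lambda)+\Lambda\mu(\Lambda)\bigr).$$

The function $S$ is bounded, continuous and piecewise linear, with $S'=\mu$ almost everywhere. Therefore
$$\bigl(\Lambda^{-1/K_0}S(\Lambda)\bigr)'\ge-\Lambda^{-1-1/K_0}\bigl(1+\ln(k\Lambda)\bigr).$$
Integrating from $\lambda$ to infinity gives $k\lambda=S(\lambda)\le K_0(1+\ln(k\lambda))+K_0^2$, so $k\lambda\le K$.

Each epoch moves $\psi$ by at most $K$, so $\|\psi\|\le K\sqrt E$ throughout epoch $E$. Finally, Lemma 1 gives
$$\psi_{m+1}-\theta_m=\kappa\sum_{i\le m}\chi_i\ell_i\delta_i=O(\log m). \tag{5}$$
The claim about $\mathcal E_m$ follows from (1). ∎

The second claim does not extend to frame error, for which Theorem 2 of [1] also fails as printed. Take phonemes $\{0,1\}$ and the single feature $\sum_tp_t$, with ties resolved to 0. Use two utterances, labelled $(1)$ and $(0,0)$, and let $m_1,m_2$ count the mistakes on them. Every epoch contains a mistake, and our Theorem 2 gives $m_1-4m_2=O(\sqrt m)$. So $m_2=\Theta(m)$ and the cumulative loss is $6m_2+O(\sqrt m)$. The bound in [1] with $u=1$ is $(1+2C)4m_2+O(\sqrt{m\log m})$, which is eventually smaller if $C<1/4$.

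## 4. WORST-CASE EVALUATION

**Setting:** Each utterance is one frame $a\in\mathbb R^2$. The phonemes are 0 and 1, the features are $\phi(a,p)=pa$, and ties are resolved to 0. Frame error and edit distance both equal the zero-one loss. We use five kinds of utterance.

| | $\mathsf A$ | $\mathsf B$ | $\mathsf P$ | $\mathsf M$ | $\mathsf O$ |
|---|---|---|---|---|---|
| Frame | $(1,1)$ | $(1,-\beta)$ | $(1,0)$ | $(1,0)$ | $(0.9,0)$ |
| Phoneme | 1 | 1 | 1 | 0 | 1 |

For $\beta>0$, a corpus containing the first four overlaps. We call updates on $\mathsf A$ and $\mathsf B$ *outer*.

In every update the two coordinates of $\delta$ have product equal to the second coordinate. So if $H_1$ is diagonal, the state has the form
$$H=\begin{pmatrix}N&s\\ s&h\end{pmatrix},\qquad\psi=\begin{pmatrix}y\\ s\end{pmatrix}.$$
Put $z=y-s^2/h$, $\tau=N-y$ and $\rho=\tau/h$. Then $w$ is a positive multiple of $(z,\rho s)$, and the mistake conditions are
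$$\mathsf M:\ z>0,\qquad \mathsf P,\mathsf O:\ z\le0,\qquad \mathsf A:\ \rho s\le-z,\qquad \mathsf B:\ \beta\rho s\ge z. \tag{6}$$
Only outer updates change $s$ and $h$. Updates on $\mathsf A,\mathsf B,\mathsf P$ leave $\tau$ unchanged, and an update on $\mathsf M$ adds $2g$. Thus $\tau$ serves as a clock.

The idea is as follows. When $s$ is very close to zero, $\mathsf A$ and $\mathsf B$ can both be correct, so the clock runs while $h$ stands still. This continues until $\tau$ has order $h^2$. The large value of $\rho$ then makes the predictions on $\mathsf A$ and $\mathsf B$ nearly blind to $y$. Once $s$ leaves zero, their mistakes push $y$ up to order $h\approx\sqrt\tau$.

**Results for MATCH:** Take $\beta=2$ and the fixed order
$$\mathsf O,\ \mathsf B,\ \mathsf M,\ \mathsf A,\ \mathsf P,\ \mathsf P .$$
Let $h_0$ be a sufficiently large absolute constant. Multiply the first feature by $\sqrt r/h_0$ and the second by $\sqrt{r/h_0}$. The resulting run has the same scores and the same $\chi_i$ as a run on the unscaled frames with $H_1=\operatorname{diag}(h_0^2,h_0)$. We analyze the latter.

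In Lemmas 3 and 4, implied constants do not depend on $h_0$. Let $k$ count the outer updates, and put $L=\frac14\ln(h/h_0)$. We will maintain the condition
$$\tau\ge10^{-5}h^2. \tag{7}$$

**Lemma 3** *As long as (7) has held before every round, the following hold after every round.*

*(a) We have $1\le g\le1.001$, $\ -2.01\le s\le1.01$ and $-1.01\le z\le y\le h$. Also $z>0$ whenever $\mathsf B$ or $\mathsf M$ is presented, and $\mathsf O$ is a mistake only in round 1.*

*(b) $s+L$ is within $O(1/h_0)$ of an integer congruent to $k$ modulo 3.*

*(c) $y+s$ is within $O(1/h_0)$ of $0.9+\mathbb Z$.*

**Proof.** We prove (a) by induction. Since $N=\tau+y=\Omega(h^2)$ and $s=O(1)$, inverting $H$ gives
$$\chi=\frac{x^2}h+\frac1N+O\Bigl(\frac1{Nh}\Bigr)\ \text{ for }\delta=(1,x),\qquad \chi=\frac{v^2}N+O\Bigl(\frac1{N^2}\Bigr)\ \text{ for }\delta=(v,0). \tag{8}$$
This bounds $g$. An outer update raises $y$ by $g$ and changes $s^2/h$ by $O(1/h_0)$, so it raises $z$. Only $\mathsf M$ lowers $z$, and it does so from a positive value. Hence $z\ge-1.01$.

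Round 1 makes $z$ positive, and so do the two copies of $\mathsf P$ in each epoch. This proves the statements about $\mathsf O,\mathsf B,\mathsf M$. By (6), $\mathsf B$ is a mistake only if $s>0$, and $\mathsf A$ only if $s\le1.01/\rho=O(1/h_0)$. This gives the range of $s$. Finally, $\max\{y,1.1\}$ rises only at outer updates, and by no more than $h$ does, so $y\le h$.

For (b), an outer update with second coordinate $x\in\{1,-2\}$ has
$$\Delta s=x+\frac{x^3}{4h}+O(h^{-2}). \tag{9}$$
It raises $h$ by $gx^2\ge1$. Summing over outer updates,
$$\sum\frac{x^2}h=\ln\frac h{h_0}+O(1/h_0),\qquad \sum\frac xh=\sum\frac{\Delta s}h+O(1/h_0)=O(1/h_0).$$
The last step is summation by parts with $s$ bounded. Both values of $x$ satisfy $x^3=2x-x^2$ and $x\equiv1\pmod 3$. So $s=\sum x-L+O(1/h_0)$, which is (b).

For (c), round 1 contributes $0.9+O(h_0^{-2})$ to $y+s$. A later update contributes $gd$, where the integer $d$ is the sum of the coordinates of $\delta$. By (8) and the identity $x^2(1+x)=2x$,
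$$\sum\chi d=\sum_{\rm outer}\frac{2x}h+\sum\frac dN+O(1/h_0).$$
The first sum was bounded above. In the second, replacing $d$ by $\Delta(y+s)$ costs $O(\sum\chi/N)=O(1/h_0)$. Since $|y+s|=O(\sqrt N)$ and $N$ increases from $h_0^2$, summation by parts bounds the resulting sum by $O(1/h_0)$. ∎

By (b), the variable learning rate of MATCH slowly sweeps the values of $s$ across zero, once each time $h$ grows by a factor $e^4$. We describe these crossings under the hypothesis of Lemma 3.

Let $T_j=e^{4j}h_0$. *Zone $j$* is the period in which $|L-j|\le0.01$. In it, $0.96T_j\le h\le1.05T_j$. Outside the zones, $|s|\ge0.009$.

A *visit* is a maximal period without an outer update that lies in a zone and has $|s|\le0.011$. By (a) and (b), the visits in zone $j$ occur exactly when $k\equiv j\pmod 3$. Consecutive visits are separated by two updates on $\mathsf A$ and one on $\mathsf B$. By (9), between them
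$$s\ \text{ falls by }\ \frac{3}{2h}+O(h^{-2})\in\Bigl[\frac{1.4}{T_j},\frac{1.6}{T_j}\Bigr]. \tag{10}$$
During a visit, (c) puts $z$ within $0.02$ of $0.9+\mathbb Z$. Together with (a), this gives
$$z\ge0.88\text{ when }\mathsf B\text{ is presented},\qquad z\ge-0.12\text{ when }\mathsf A\text{ is presented}. \tag{11}$$

Call an epoch *waiting* if it has no outer update and starts with $y\le1.5$. The first epoch is not waiting, since $\mathsf A$ is a mistake in it. At any time, only $O(h)$ epochs have been non-waiting. Indeed, at most $k\le h$ contain an outer update. Each of the others lowers $\max\{y,1.1\}$ by at least $0.4$, and this quantity has risen by at most $1.001k$ in total.

In a waiting epoch, (6) gives $|s|\le1.5/\rho$, so the epoch lies in a visit. Then $z\le0.92$ at $\mathsf B$ and $z\le-0.08$ at $\mathsf A$. Neither is a mistake, and $\tau$ rises by only $2g$ between them. Thus
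$$0.08<\rho s<0.47\quad\text{at the end of every waiting epoch}. \tag{12}$$
Since $\tau$ grows in every epoch, outer updates never stop.

**Lemma 4** *Condition (7) always holds. The value $\tau_j$ of the clock on leaving zone $j$ satisfies $T_j^2/7\le\tau_j\le7T_j^2$.*

**Proof.** In zone 0 we have $\tau\ge h_0^2-1$, which gives (7) and the lower bound. Let $j\ge1$ and suppose $\tau_{j-1}\ge T_{j-1}^2/7$. Since $7e^8(1.05)^2<10^5$, condition (7) persists until zone $j$ is left.

The first visit in zone $j$ has $s\ge0.009$, so it begins with $\rho s\ge0.15$. Consider any visit that begins with $\rho s\ge0.15$. During it $\rho$ does not decrease, so by (6) and (11) $\mathsf A$ is never a mistake. The visit therefore ends with a mistake on $\mathsf B$, at which $\rho s\ge0.44$.

If the next visit has value $s'\ge1/T_j$, then $s'/s\ge1/2.6$ by (10). Meanwhile $h$ has grown by $O(1)$, so that visit also begins with $\rho s'\ge0.15$. The argument thus continues to the last visit with $s\ge1/T_j$. There $s<2.6/T_j$, and at its end
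$$\tau\ge0.44\,h/s\ge T_j^2/7 .$$

For the upper bound put $\tau_{-1}=h_0^2$. By induction, $\tau_{j-1}\le T_j^2$. Until zone $j$ is left, non-waiting epochs add $O(T_j)$ to the clock. By (12), a waiting epoch with $s\ge1/T_j$ ends with $\tau\le T_j^2$.

The remaining waiting epochs of the zone have $0<s<1/T_j$, so by (10) they belong to a single visit. The first of them ends with $\tau\le T_j^2+O(T_j)$. By (12), the last ends with at most six times that value. Hence $\tau_j\le6T_j^2+O(T_j)\le7T_j^2$. ∎

**Theorem 5** *For every $C>0$, train full-matrix MATCH on the six utterances above in their fixed order. There are a vector $u$, an absolute constant $c>0$ and rounds $m_j=\Theta(e^{8j})$ such that, for all large $j$,*
$$\mathcal E_{m_j}(u)\ge c\sqrt{m_j}.$$

**Proof.** Consider the period between zones $j$ and $j+1$. It has no waiting epochs, so $T_j^2/7\le\tau\le8T_j^2$ throughout. Each epoch adds about 2 to the clock, so all its rounds have index $\Theta(T_j^2)$. Also $\rho|s|\ge\varepsilon T_j$ there, with $\varepsilon=9\cdot10^{-8}$.

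Suppose $y<\varepsilon T_j$ throughout this period. Then $|z|<\rho|s|$, so $\mathsf B$ is a mistake exactly when $s>0$, and $\mathsf A$ exactly when $s<0$. After $\mathsf B$ is presented, $s$ is negative. Thus $\mathsf A$ is a mistake in every epoch, and it cancels the effect of $\mathsf M$ on $y$ to within $0.001$.

During the period $h$ grows by between $50T_j$ and $55T_j$, so there are at most $55T_j$ complete epochs. Let $G_A$ and $G_B$ be the sums of $g$ over the updates on $\mathsf A$ and on $\mathsf B$. The changes in $s$ and $h$ give
$$G_A-2G_B=O(1),\qquad G_A+4G_B\ge50T_j .$$
Hence $G_B\ge8T_j$, and $y$ grows by at least $8T_j-0.055T_j-O(1)$. This contradicts $-1.01\le y<\varepsilon T_j$.

So $y\ge\varepsilon T_j$ after some round $m_j=\Theta(T_j^2)$. Take $u=(1,0)$ in the unscaled coordinates. By (1) and (5), $\mathcal E_{m_j}(u)=y-O(\log m_j)$. ∎

Here $\mathcal E_m(u)$ is, up to $0.1$, the number of frames labelled 1 minus the number predicted as 1. MATCH therefore undercounts this phoneme by order $\sqrt m$ infinitely often, while the Perceptron's count stays within a constant of the truth.

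**Results for the second-order Perceptron:** When $\kappa=0$, the learning rate no longer sweeps $s$ across zero. An irrational $\beta$ takes over that role.

**Theorem 6** *Let $r>0$, let $\beta\in(1/2,1)$ be irrational, and let $u=(1,0)$. Train the second-order Perceptron on the unscaled utterances $\mathsf A,\mathsf B,\mathsf M,\mathsf P$ in this fixed order.*

*(a) For every such $\beta$, $\ \sup_m\mathcal E_m(u)=\infty$.*

*(b) For almost every $\beta$, $\ \limsup_m\mathcal E_m(u)/m^{1/4}>0$.*

*(c) For every function $\omega(m)\to\infty$, there is a residual set of $\beta$ for which $\mathcal E_m(u)\ge\sqrt m/\omega(m)$ infinitely often.*

**Proof.** Here $y=\mathcal E_m(u)$ is an integer, and constants depend only on $r$. Round 1 gives $y=s=1$ and $h=r+1$. From then on, induction with (6) shows the following.

- We have $s\in(-\beta,1]$ and $y\ge0$.
- Whenever $\mathsf A$, $\mathsf B$ or $\mathsf M$ is presented, $y\ge1$, and hence $z\ge r/(r+1)$.
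- $\mathsf A$ is a mistake only if $s<0$, and $\mathsf B$ only if $s>0$.

So $\mathsf M$ is a mistake in every epoch, and $\tau=m/2+O(1)$.

Let $\xi=1/(1+\beta)$, and write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. After $k$ outer updates, $h=\Theta(k)$ and $s\equiv k\pmod{1+\beta}$. Thus $|s|=\Theta(\langle k\xi\rangle)$. The round $m(k)$ of the next outer update satisfies
$$\frac{ck}{\langle k\xi\rangle}\le m(k)\le K\max_{1\le j\le k}\frac j{\langle j\xi\rangle}. \tag{13}$$
The lower bound holds because an outer update requires $\rho|s|\ge r/(r+1)$. For the upper bound, only $O(k)$ epochs contain an outer update or start with $y\ge2$, since an epoch of only the second kind lowers $\max\{y,1\}$ by one. Every other epoch has $z\le1$ at $\mathsf A$ and $\mathsf B$, and therefore $\beta\rho|s|<1$.

Next let $I\subset(k_0,2k_0]$ be an interval of integers on which $\langle k\xi\rangle\ge\eta$. We claim that at some round between $m(k_0)$ and $m(\max I)$,
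$$y\ge c\min\{|I|,\ \eta\,m(k_0)/k_0\}-K. \tag{14}$$
While $k\in I$, we have $\beta\rho|s|\ge c\eta\,m(k_0)/k_0$. If $y$ stays below this value, the sign of $s$ decides the outer mistakes. Then $\mathsf B$ is a mistake in every epoch and cancels $\mathsf M$ in $y$. Since $s$ is bounded and $\beta>1/2$, at least $|I|/3-O(1)$ of the outer updates are on $\mathsf A$. Each raises $y$ by one, which proves (14).

For (a) and (b) we use standard facts on continued fractions [13]. A convergent denominator $q$ of $\xi$ satisfies $\langle q\xi\rangle<1/q$, and $\langle j\xi\rangle>1/(2q)$ for $1\le j<q$. Thus $m(q)\ge cq^2$. The points $k\xi$ with $q<k\le2q$ are $1/(2q)$-separated modulo 1, so at most $4\sqrt q+1$ of them have $\langle k\xi\rangle<q^{-1/2}$. For large $q$, some interval of length at least $\sqrt q/5$ avoids these indices. Now (14) gives $y\ge c\sqrt q-K$, proving (a).

For almost every $\xi$, the partial quotient 2 occurs infinitely often. When it does, the next denominator lies in $(2q,3q]$, and (13) gives $m(2q)\le Kq^2$. This proves (b).

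For (c), suppose
$$\xi=\frac pq+\frac1{qt},$$
where $p/q$ is reduced and $t>4q$ has fractional part in $(1/3,2/3)$. Choose an integer $k_0\in(t-q,t)$ with $k_0p\equiv-1\pmod q$. Then $\langle k_0\xi\rangle<1/t$, so $m(k_0)\ge ct^2$.

For every $k$ we have $\langle k\xi\rangle\ge\langle k/t\rangle/q$. This is at least $1/(3qt)$ on $[1,3t/2]$, and at least $1/(4q)$ on $[5t/4,3t/2]$. By (13) and (14), $y\ge ct/q-K$ at a round $m\in[ct^2,Kqt^2]$. Once $t$ exceeds a threshold $t(q)$, it follows that
$$y\ge cq^{-3/2}\sqrt m\ge\sqrt m/\omega(m).$$
For each integer $i$, the numbers $\xi\in(1/2,2/3)$ of this form with $t>\max\{i,t(q)\}$ form an open set. It is dense, because it accumulates at every rational in the interval. The irrationals lying in all these sets form a residual set, which proves (c). ∎

Theorems 2 and 5 show that $\sqrt m$ is the exact worst-case order of the excess zero-one loss of full-matrix MATCH, trained in epochs on an overlapping corpus. The results are asymptotic and concern predictions made during training. They do not cover the diagonal updates or the averaged output used in the experiments of [1]. We leave open whether Theorem 2 holds without overlap, and whether random reshuffling prevents polynomial drift.
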